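\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Global Convergence of EM for Over-Parameterized\\ Bayesian Networks}
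\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence of the Expectation-Maximization (EM) algorithm is known mainly for special mixture models. We prove it for discrete Bayesian networks with an arbitrary hidden structure. Population EM, with exact M steps and all parameters learned, converges to the ground truth from every positive initialization if and only if the network can represent the ground truth without its hidden variables. After a number of steps logarithmic in the smallest initial parameter, the loss is $O(t^{-1-\kappa})$ for some $\kappa>0$. On large samples, every run of EM attains a near-parametric error. For an arbitrary positive ground truth, we show that one sufficiently wide hidden root makes randomly initialized EM converge exactly, with no separation condition. Over all networks the exponent $1$ is optimal, and EM can stall for a time exponential in the size of the network. Hidden Markov models with an observed context avoid this trap: smoothed Baum--Welch reaches loss $\cI+\varepsilon$ per symbol in polynomially many steps from every positive initialization, where $\cI$ is the information between past and future that the context misses.
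\end{abstract}

\section{Introduction}

Latent class models, topic models, latent trees and hidden Markov models (HMMs) are all Bayesian networks in which some variables are never observed. The standard method for fitting them is the Expectation-Maximization (EM) algorithm \cite{DLR,Lauritzen}, called Baum--Welch in the case of HMMs \cite{BPSW}. Its E step computes how often each entry of each conditional probability table is expected to have been used. Its M step normalizes these counts. The likelihood never decreases, but it is not concave, and EM can end at a poor solution \cite{WangZhang}.

Most of the global theory concerns Gaussian mixtures. EM converges globally for two balanced components \cite{DTZ,XHM} and can fail for three \cite{Jin}. For general Bayesian networks and for Baum--Welch, the convergence guarantees we know of are local \cite{BKS,YBW}.

\textbf{Over-parameterized latent variable models.}
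In practice the model usually has more hidden structure than the data require, and experiments suggest that this helps \cite{Buhai}. Xu, Fazel and Du \cite{XFD} analyzed the basic Gaussian case. They showed that gradient EM, fitting the means of any number of components to a single Gaussian, converges from every initialization, although it may first stall for exponentially long. Later work treats well-separated Gaussian mixtures from a random start \cite{Zhou}. These proofs rely on Gaussian integration by parts and on having a single hidden label. It is not clear from them whether the phenomenon belongs to the Gaussian distribution or to EM.
\begin{center}
\emph{For which latent variable models and ground truths does over-parameterized EM converge globally?}
\end{center}
We study this question for discrete Bayesian networks, and obtain the following results.
\begin{itemize}
\item We characterize convergence from every positive initialization. It holds exactly when the hidden variables are \emph{redundant} for the ground truth. The number, alphabets and wiring of the hidden variables are unrestricted (Theorem~\ref{thm:main}). The guarantee carries over to finite samples (Theorem~\ref{thm:sample}).
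\item When the ground truth does need hidden variables, we show that a wide hidden root and a random start suffice. In particular, EM for a latent class model with enough classes learns every positive distribution exactly (Theorem~\ref{thm:wide}).
\item We show that the rate cannot be improved uniformly over networks, and that exact EM can stall exponentially long from a start whose entries all lie in $[1/4,3/4]$ (Theorem~\ref{thm:lower}).
\item For Baum--Welch with an observed context and pseudocounts, we prove an explicit polynomial bound for every data distribution and every number of hidden states (Theorem~\ref{thm:bw}).
\end{itemize}

\subsection{Bayesian networks with hidden variables}

A network is a directed acyclic graph on a set $V$ of variables with finite alphabets. The nodes in $O\subseteq V$ are observed and the others are hidden. Edges between the two kinds may point either way. A configuration is $y=(x,z)\in\X\times\Z$, where $x$ is the observed part and $|\X|\ge2$.

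Each node has a conditional probability table. A \emph{row} $s$ consists of a table and a value of the parents, and $s_v=s_v(y)$ is the row that node $v$ uses in $y$. A parameter $\theta$ assigns a distribution $\theta(\cdot|s)$ to each row, and defines
\[
P_\theta(y)=\prod_{v\in V}\theta(y_v|s_v),\qquad p_\theta(x)=\sum_zP_\theta(x,z).
\]
Nodes of the same kind may share a table if their alphabets agree and their ordered parents agree in alphabet and kind. Sharing among hidden nodes is otherwise unrestricted. We group the observed nodes by table and assume that the groups can be ordered as $O_1,\dots,O_K$ so that, for every $k$,
\begin{equation}\label{eq:order}
\text{no node of $W_k:=O_1\cup\dots\cup O_k$ is a proper descendant of a node of $O_k$.}
\end{equation}
This is automatic if observed nodes do not share tables. It is also automatic if they have no children, as in a time-homogeneous HMM.

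\begin{definition}
The hidden variables are \emph{redundant} for a distribution $p^*$ on $\X$ if $p^*=p_{\theta^*}$ for some $\theta^*$ whose observed tables do not depend on hidden parents. In that case $p^*(x)=\prod_{v\in O}\theta^*(x_v|s_v)$.
\end{definition}

For a latent class model this says that $p^*$ is a single product distribution, the analogue of the setting of \cite{XFD}. In general $p^*$ may be any Bayesian network on the observed subgraph that respects the sharing. If that subgraph is complete, the hidden variables are redundant for \emph{every} $p^*$.

\subsection{EM algorithm}

Population EM with data distribution $p^*$ maps $\theta$ to $\theta^+$ in two steps.
\begin{itemize}
\item E step: set $q(x,z)=p^*(x)P_\theta(z|x)$ and compute the expected counts
\[
N(a,s)=\sum_{v\in V}q(y_v=a,\ s_v=s),\qquad N(s)=\sum_aN(a,s).
\]
\item M step: set $\theta^+(a|s)=N(a,s)/N(s)$. A row with $N(s)=0$ is left unchanged.
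\end{itemize}
Note that $\sum_sN(s)=|V|$. Sample EM is the same map with the empirical distribution in place of $p^*$. Since EM never changes a zero entry, we consider \emph{positive} initializations, those with no zero entry.

\subsection{Loss function of EM}

The loss is $\loss(\theta)=\KL(p^*\|p_\theta)$. Let $\X^*$ be the support of $p^*$. The \emph{likelihood ratio} $r$ equals $p^*/p_\theta$ on $\X^*$ and $0$ elsewhere. Let $P_\theta^{v\leftarrow a}$ be the law of the network when node $v$ is forced to take the value $a$.

\textbf{EM is a multiplicative update.} We use the following standard description, whose proof is recalled in Appendix~\ref{app:aux}.

\begin{fact}\label{fact}
If $\loss(\theta)<\infty$, then $\loss(\theta)-\loss(\theta')\ge\sum_{a,s}N(a,s)\log\frac{\theta'(a|s)}{\theta(a|s)}$ for every $\theta'$. In particular,
\[
\loss(\theta)-\loss(\theta^+)\ge\Gamma(\theta):=\sum_sN(s)\,\KL\big(\theta^+(\cdot|s)\,\|\,\theta(\cdot|s)\big).
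\]
Moreover $N(a,s)=\theta(a|s)\,g(a,s)$, where $g(a,s)=\sum_v\E_{P_\theta^{v\leftarrow a}}[\one\{s_v=s\}\,r(x)]$ and the sum is over the nodes that use the table of $s$.
\end{fact}

Thus an EM step multiplies the entry $\theta(a|s)$ by $g(a,s)/N(s)$.

\subsection{Notation}

The EM iterates are $\theta_t$, and $P_t,p_t,q_t,r_t,N_t,g_t,\loss_t$ are the corresponding quantities. We write $M$ for the number of table entries, $\tmin$ for the smallest entry of $\theta_0$, and $p^*_{\min}=\min_{\X^*}p^*$. The configuration $x^{v\leftarrow a}$ is $x$ with $x_v$ replaced by $a$. Logarithms are natural. Constants $c,C>0$ may change from line to line.

\subsection{Technical overview}

\textbf{From Stein's identity to resampling.} The key identity of \cite{XFD} expresses the derivative of the loss, as all means shrink to zero, through an expected square. That square is the Fisher divergence from $p^*$, and shrinking the means amounts to passing the model's output through Ornstein--Uhlenbeck noise that preserves $p^*$. This reading makes sense without Gaussians. With a small probability, we let one observed node ignore its hidden parents and draw from its true conditional law. At a node with no observed descendants, the loss decreases at a rate equal to a $\chi^2$ divergence.

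\textbf{Peeling.} At other nodes the intervention disturbs the descendants, and the derivative has no sign. However, once the later observed conditionals are correct, $r$ no longer depends on the later variables, and the disturbance integrates to zero. This gives a backward induction that makes no use of the hidden structure.

\textbf{Escaping the boundary.} EM can have suboptimal fixed points on the boundary of the parameter space, so a descent direction is not enough. We prove that the total distance travelled by $P_t$ is bounded, uniformly over initializations. We also prove that, near any suboptimal point, some entry grows geometrically. The trajectory must therefore move a fixed distance in every time window $[t,At]$ until the loss is small, and it can afford only boundedly many such windows.

\section{Related work}

\subsection{Gaussian mixtures}
Dwivedi et al.\ \cite{Dwivedi} analyzed two components fitted to one Gaussian and found sublinear convergence. Xu, Fazel and Du \cite{XFD} treated any number of components with fixed weights, with loss $O(t^{-1/2})$ and a constant exponential in the initialization. Zhou et al.\ \cite{Zhou} handle well-separated ground truths with logarithmic over-parameterization. Zhang et al.\ \cite{Zhang} show that a separation of nearly $\sqrt d$ is needed for a related hybrid update to be efficient. Wang, Charisopoulos and Fazel \cite{WCF} study local linear convergence. Balanov and Bendory \cite{BB} prove that EM with free weights converges globally for univariate mixtures, by counting zeros. Our models are discrete, so these results and ours do not imply each other.

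\subsection{Networks and hidden Markov models}
Classical theory gives convergence to stationary points under regularity conditions \cite{Wu}. Bauer, Koller and Singer \cite{BKS} prove local convergence for Bayesian networks, and Yang, Balakrishnan and Wainwright \cite{YBW} give basins of attraction for Baum--Welch. Kubjas, Robeva and Sturmfels \cite{KRS} describe the EM fixed points of mixtures of two independent variables and stress the role of the boundary. Zaffalon and Antonucci \cite{ZA} give a test for whether EM has reached the global maximum in a network with hidden roots. Dagan, Daskalakis and Kandiros \cite{DDK} analyze stationary points of Gaussian latent trees and prove convergence for one hidden node. We know of no earlier global guarantee for EM with an arbitrary hidden structure.

\subsection{Ideas from optimization}
Bounding the length of a descent trajectory by the {\L}ojasiewicz inequality is classical \cite{Loj,Kurdyka,AMA}. Our backward induction and the inequality behind Theorem~\ref{thm:bw} resemble the analysis of policy gradient by Bhandari and Russo \cite{BR}. Comparing a model with its own shallow part follows Shamir's study of residual networks \cite{Shamir}. Theorem~\ref{thm:wide} uses an idea of Chizat and Bach \cite{CB}: at a suboptimal limit, the mass of some particles would grow without bound. See \cite{YWR,WangWFR} for related flows on Gaussian mixtures. Our argument applies to exact EM at finite width and does not assume convergence. That short contexts can approximate HMMs is well known \cite{Sharan}.

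\section{Main results}\label{sec:results}

Sections~\ref{sec:redundant} and~\ref{sec:wide} give the global convergence theorems. Section~\ref{sec:lower} shows what cannot be improved, and Section~\ref{sec:bw} gives the polynomial bound for Baum--Welch. Full proofs are in the appendix.

\subsection{Global convergence from every initialization}\label{sec:redundant}

\begin{theorem}[Main result]\label{thm:main}
For any network and any distribution $p^*$ on $\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] The hidden variables are redundant for $p^*$.
\item[(ii)] Population EM satisfies $\loss_t\to0$ from every positive initialization.
\item[(iii)] There are $C,\kappa>0$, depending only on the network and $p^*$, such that for every positive initialization
\[
\loss_t\le\frac{C}{t^{1+\kappa}}\qquad\text{for all }t\ge C\Big(1+\log\frac1{\tmin}\Big).
\]
\end{enumerate}
\end{theorem}

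\begin{remark}
As in \cite{XFD}, the guarantee concerns the likelihood. The parameters are not identifiable, and the limit may still use its hidden variables. The initialization enters only through $\log(1/\tmin)$. The constants come from compactness and are not explicit.
\end{remark}

\begin{remark}[Partial redundancy]\label{rem:partial}
Suppose only that $p^*$ is positive and that $p^*(x)=p^*(x_{W_k})\prod_{v\in O\setminus W_k}\theta^*(x_v|s_v)$, with tables $\theta^*$ that ignore hidden parents. The law of $x_{W_k}$ is arbitrary and need not be realizable. Then, from every positive initialization, $p_t(x|x_{W_k})\to p^*(x|x_{W_k})$. This is proved along with Theorem~\ref{thm:main}.
\end{remark}

An empirical distribution usually does not factorize, so its likelihood may have many local maxima. The next theorem shows that all the limits of EM are statistically accurate.

\begin{theorem}[Finite samples]\label{thm:sample}
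Let the hidden variables be redundant for $p^*$, and let $\delta\in(0,1)$. There is $m_0$, depending on the network, $p^*$ and $\delta$, such that the following holds with probability at least $1-\delta$ over $m\ge m_0$ independent samples. Simultaneously for all positive initializations, the marginals of sample EM converge to a limit $p_\infty$ with
\[
\KL(p^*\|p_\infty)\le C_0\,\frac{M\log(|V||\X|)+\log(2/\delta)}{m},
\]
where $C_0$ is an absolute constant.
\end{theorem}

\subsection{Global convergence for arbitrary ground truths}\label{sec:wide}

If the hidden variables are needed, Theorem~\ref{thm:main} shows that some initializations fail. Width and randomness overcome this. Fix a base network whose observed nodes do not share tables. Its \emph{$n$-fold mixture} has an extra hidden root with $n$ states that is a parent of every other node. The parameters are weights $\pi_1,\dots,\pi_n$ and base parameters $\theta^1,\dots,\theta^n$, and the marginal is $\sum_i\pi_ip_{\theta^i}$. A base network with no edges gives the latent class model.

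\begin{theorem}[Wide hidden root]\label{thm:wide}
Let $p^*$ be any positive distribution on $\X$. Run population EM on the $n$-fold mixture from $\pi_i=1/n$, with all other rows drawn independently and uniformly from their simplices. There are $C,\kappa>0$, depending only on the base network and $p^*$, such that with probability at least $1-Ce^{-n/C}$,
\[
\loss_t\le Ct^{-1-\kappa}\qquad\text{for all }t\ge C.
\]
\end{theorem}

\begin{remark}
The loss tends to zero at a fixed finite width, and neither the rate nor its constant depends on $n$. There is no separation, rank or identifiability assumption. The width required by our proof is very large, and we make no claim of efficiency.
\end{remark}

\subsection{Necessity of the sublinear rate and of an exponential constant}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
In both parts all variables are binary, $p^*$ is uniform, and all initial entries lie in $[1/4,3/4]$.
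\begin{enumerate}
\item[(a)] For every $k\ge2$ there are a network on $k+1$ nodes and an initialization with $\loss_t=\Theta(t^{-1-1/(k-1)})$.
\item[(b)] There is an absolute $c>0$ such that, for all large $d$, some network with $3d+3$ nodes and in-degree at most $3$ has an initialization with $\loss_t\ge1/2$ for all $t\le e^{cd}$.
\end{enumerate}
\end{theorem}

Redundant hidden variables can therefore slow EM to any power of $t$ arbitrarily close to $1/t$, but never to $1/t$ itself. Part (b) is a counterpart, for exact EM, of the trap found in \cite{XFD}. There, the distant components receive almost no responsibility. Here every row has an expected count bounded below, so the normalization in the M step does not help.

\subsection{Polynomial-time convergence of Baum--Welch}\label{sec:bw}

Let $p^*$ be any distribution on finite strings over a finite alphabet. Each string ends at its first stop symbol, and the mean length $\Lambda$, counting that symbol, is finite. A fixed deterministic finite automaton assigns a \emph{context} $c(u)$ to each prefix $u$, for example its last $k$ symbols. The model has $n$ hidden states, starts from $z_0=1$, and emits on transitions:
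\[
p_\theta(x_1\cdots x_\ell)=\sum_{z_1,\dots,z_\ell}\ \prod_{j=1}^\ell\theta\big(x_j,z_j\,\big|\,c(x_1\cdots x_{j-1}),z_{j-1}\big).
\]
The single table has $M$ entries and is shared across time. \emph{Smoothed Baum--Welch} is population EM with a pseudocount $\alpha$ added to every expected count before normalizing.

Define a distribution on pairs $(u,v)$, with $v$ nonempty, by $\Pi(u,v)=p^*(uv)/\Lambda$. It describes the past and the future at a typical position. Let
\[
\cI=I_\Pi\big(u;v\mid c(u)\big)
\]
be their conditional mutual information. If the context determines the law of the next symbol, then $\cI=0$.

\begin{theorem}[Baum--Welch]\label{thm:bw}
Let $\varepsilon\in(0,1]$ and $\alpha=\varepsilon\Lambda/M$. For every $p^*$, every $n$, every positive initialization and every $t\ge2$,
\[
\frac{\loss_t}{\Lambda}\le\cI+\varepsilon\Big(1+\log\frac{2M}{\varepsilon}\Big)+\frac{8M}{\varepsilon(t-1)}.
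\]
\end{theorem}

\begin{corollary}\label{cor:hmm}
Let $p^*$ come from an HMM with $n_*$ states, arbitrary state emissions, transition probabilities in $[\gamma/n_*,1/(\gamma n_*)]$ for some $\gamma\in(0,1)$, and an independent geometric length. Let the context be the last $k\ge1$ symbols, or the whole prefix if it is shorter. Then $\cI\le4\log(1/\gamma)(1-\gamma^2)^{k-1}$.
\end{corollary}

\begin{remark}
For fixed $\gamma$ and alphabet, a context of length $O(\log(1/\varepsilon))$ thus gives loss $\varepsilon$ per symbol in $\mathrm{poly}(n,1/\varepsilon)$ iterations. A model using the context alone also has this accuracy. The theorem shows that adding hidden states, which makes the problem non-convex, cannot trap Baum--Welch above it.
\end{remark}

\section{Proof overview}\label{sec:overview}

\subsection{Difficulties of a global convergence proof}

The potential $\sum_i\|\mu_i\|^2$ of \cite{XFD} decreases towards a unique optimum. Here the optimum is far from unique, and the geometry of EM changes with the counts $N(s)$. Two degeneracies arise. An entry can become so small that EM barely responds to its gradient. A row can also fall out of use and still move rapidly, so we cannot assume that $\theta_t$ converges. We therefore work with the joint law $P_t$, and certify the growth of an entry by a quantity that depends on $P_t$ alone.

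\subsection{Proof ideas for Theorems~\ref{thm:main} and~\ref{thm:sample}}

Assume redundancy and choose $\theta^*$ with uniform hidden tables. Then $P_{\theta^*}$ has support $\Y^*=\X^*\times\Z$. Call a row or an entry \emph{live} if some $y\in\Y^*$ uses it. To cover samples, we run EM from a positive initialization on a data distribution $\hat p\ge p^*/2$ with support $\X^*$. The quantities $q,N,r,\loss$ are then defined from $\hat p$. In Theorem~\ref{thm:main}, $\hat p=p^*$.

\textbf{Step 1: The trajectory has bounded length.}

\begin{lemma}[Regularity]\label{lem:reg}
Let $R=(2|V||\Z|/p^*_{\min})^{|V|}$ and $t\ge1$. Then $P_t$ has support $\Y^*$, and on $\X^*$ we have $p_t\ge1/R$ and $1/R\le r_t\le R$. For every live entry $(a,s)$, the law $P_t^{v\leftarrow a}$ gives no mass to $\{s_v=s\}\setminus\Y^*$, and
\[
\theta_t(a|s)\ge R^{-2t}\,\tmin^{|V|}/|V|.
\]
\end{lemma}

\begin{lemma}[Gain lower bound]\label{lem:gain}
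For any network, any data distribution with support $\X^*$ and any $R\ge1$, there are a finite set $\cC\subset[0,\infty)$ containing $0$, a constant $c>0$ and an exponent $\vartheta\in(1/2,1)$ such that
\begin{equation}\label{eq:gain}
\Gamma(\theta)\ge c\,\dist(\loss(\theta),\cC)^{2\vartheta}
\end{equation}
whenever $p_\theta\ge1/R$ on $\X^*$.
\end{lemma}

\begin{lemma}[Bounded length]\label{lem:length}
Suppose that, for all $t\ge1$, an EM trajectory satisfies \eqref{eq:gain}, $P_t$ is supported in $\X^*\times\Z$, and $1/R\le r_t\le R$ on $\X^*$. There are $C,\kappa>0$ and $\varepsilon_0\in(0,1]$, depending only on $R,|V|,\cC,c,\vartheta$, such that
\[
\sum_{t\ge1}\|P_{t+1}-P_t\|_1\le C.
\]
If $\loss_T\le\varepsilon_0$ for some $T\ge1$, then $\loss_{T+t}\le Ct^{-1-\kappa}$ for all $t\ge1$.
\end{lemma}

\textbf{Step 2: At a suboptimal point some entry grows.}
Take $R$ from Lemma~\ref{lem:reg}. Let $\cP$ be the compact set of laws $P$ on $\Y^*$ whose marginal $p$ is at least $1/R$ on $\X^*$. A \emph{test} consists of an index $k$, a live entry $(a,s)$ of the table of $O_k$, and a function $f$ of $x_{W_k}$ with values in $[0,R]$. With $r=\hat p/p$, the \emph{margin} of the test is
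\begin{equation}\label{eq:margin}
\Phi(P,\hat p)=\sum_{v\in O_k}\E_P\Big[\one\{s_v=s\}\big(f(x^{v\leftarrow a})-r(x)\big)\Big]-|V|\max_{\X^*}|r-f|.
\end{equation}
Since $p\ge1/R$, the margin is Lipschitz in $(P,\hat p)$, with one constant for all tests.

\begin{lemma}[Peeling]\label{lem:peel}
If $P\in\cP$ and $p\ne p^*$, then some test has $\Phi(P,p^*)>0$.
\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
If $t\ge1$ and a test has $\Phi(P_t,\hat p)\ge\eta>0$, then its entry satisfies $\theta_{t+1}(a|s)\ge(1+\eta/|V|)\,\theta_t(a|s)$. Consequently, if $P_t\to P$, then no test has $\Phi(P,\hat p)>0$.
\end{lemma}

\textbf{Step 3: Putting everything together.}
By time $t$ a live entry has shrunk by a factor of at most $e^{O(t)}$. If the loss is still above $\varepsilon_0$, some such entry grows geometrically until $P$ has moved a fixed distance. This must happen within $O(t+\log(1/\tmin))$ steps, and Lemma~\ref{lem:length} bounds the number of times it can happen. For samples, the same lemmas place every limit near $p^*$. There, the error $p_\infty-p^*$ is almost tangent to the model, so stationarity bounds it by the sampling noise.

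\subsection{Proof ideas for Theorems~\ref{thm:wide}, \ref{thm:lower} and~\ref{thm:bw}}

For a mixture, both $p$ and $\Gamma$ are averages over the components once $r$ is fixed. Carath\'eodory's theorem then makes Lemma~\ref{lem:gain} uniform in $n$. Step 3 applies with a different growing quantity: the weight of the components that concentrate on an under-predicted outcome.

In the exponential trap, half of the model's mass is wasted. Whether a sample is wasted depends on the parity of three hidden bits, and no node sees all three. The loss is then flat to second order, up to an exponentially small error.

For Baum--Welch, sharing across time prevents peeling. We instead emit a symbol from the context alone and then \emph{reset} the hidden state to its average given the context and that symbol. The total cost is at most $\cI$.

\begin{lemma}[Reset inequality]\label{lem:reset}
In the setting of Section~\ref{sec:bw}, let $\theta$ be positive, and let $N_e$ be the expected count of entry $e$. There is a parameter $\theta^\sharp$ with
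\[
\sum_e\theta^\sharp_e\,\frac{N_e}{\theta_e}\ge\Lambda\exp\Big(\frac{\loss(\theta)}{\Lambda}-\cI\Big).
\]
\end{lemma}

\section{Conclusion}

The global convergence found in \cite{XFD} is not special to Gaussian mixtures. In discrete networks, exact EM converges from every positive start precisely when the hidden variables are redundant, and a wide hidden root gives convergence from a random start for every positive ground truth. Two problems remain open. One is to determine how wide the root must be when the ground truth has few components. The other is to characterize the networks on which EM converges in polynomial time.

\appendix

\section{Missing proofs and auxiliary lemmas}\label{app:aux}

We use Pinsker's inequality $\|\mu-\nu\|_1^2\le2\KL(\mu\|\nu)$ and the bound $\|\sqrt\mu-\sqrt\nu\|_2^2\le\KL(\mu\|\nu)$ throughout.

\begin{proof}[Proof of Fact~\ref{fact}]
Jensen's inequality under $P_\theta(\cdot|x)$ gives $\loss(\theta)-\loss(\theta')\ge\E_q\log(P_{\theta'}/P_\theta)$, which is the first claim. Taking $\theta'=\theta^+$ gives the second. For the third, use $q=rP_\theta$ and
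\[
P_\theta(y)\,\one\{y_v=a,s_v=s\}=\theta(a|s)\,P_\theta^{v\leftarrow a}(y)\,\one\{s_v=s\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix a topological order. Any initial segment of a configuration with positive $P_{\theta^*}$-probability extends to an element of $\Y^*$. Hence the live entries of a live row are exactly those where $\theta^*$ is positive.

If $P_t$ is positive on $\Y^*$, as it is for $t=0$, then $q_t$ has support $\Y^*$. So $N_t(a,s)>0$ exactly for the live entries, and $P_{t+1}$ is again positive on $\Y^*$. Thus, for $t\ge1$, $\theta_t$ and $\theta^*$ have the same zeros in live rows. Sampling in topological order with live entries meets only live rows and ends in $\Y^*$. This proves the statements about the supports of $P_t$ and $P_t^{v\leftarrow a}$.

For $x\in\X^*$, choose $z$ with $q_{t-1}(x,z)\ge\hat p(x)/|\Z|$. Every entry of $\theta_t$ used by $(x,z)$ is at least $q_{t-1}(x,z)/|V|$. Therefore $p_t(x)\ge1/R$, and $1/R\le\hat p(x)\le r_t(x)\le R$.

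For a live entry and $t\ge1$, both $g_t(a,s)$ and $N_t(s)$ are now within a factor $R$ of $\sum_vP_t(s_v=s)$. Hence
\begin{equation}\label{eq:mult}
R^{-2}\le\theta_{t+1}(a|s)/\theta_t(a|s)\le R^2.
\end{equation}
Finally $q_0(y)\ge\hat p(x)P_0(y)\ge\tmin^{|V|}/R$ on $\Y^*$. So each live entry of $\theta_1$ is at least $\tmin^{|V|}/(R|V|)$, and \eqref{eq:mult} gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $\theta(a|s)=w(a,s)^2$, where $w$ ranges over a product of unit spheres. The loss is real analytic in $w$ near the compact set $S=\{p_\theta\ge1/R\text{ on }\X^*\}$. The {\L}ojasiewicz inequality \cite{Loj} says that each $w_0\in S$ has a neighborhood on which $\|\operatorname{grad}\loss\|\ge c\,|\loss-\loss(w_0)|^\vartheta$ for some $c>0$ and $\vartheta<1$. Shrink it so that $|\loss-\loss(w_0)|\le1$, which allows $\vartheta$ to be increased. Take a finite subcover, and let $\cC$ consist of $0$ and the losses at the centers. For some $\vartheta\in(1/2,1)$ we obtain
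\[
\|\operatorname{grad}\loss\|\ge c\,\dist(\loss,\cC)^\vartheta\quad\text{on }S.
\]
At a positive entry, $\partial\loss/\partial\theta(a|s)=-N(a,s)/\theta(a|s)=-g(a,s)$. At a zero entry, the derivative in $w(a,s)$ vanishes. Projecting onto the spheres gives
\[
\|\operatorname{grad}\loss\|^2=4\sum_{a,s}\theta(a|s)\big(g(a,s)-N(s)\big)^2.
\]
Since $\theta g=N(s)\theta^+$, each summand equals $N(s)(\sqrt{\theta^+}-\sqrt\theta)^2(\sqrt g+\sqrt{N(s)})^2$. Both $g$ and $N(s)$ are at most $|V|R$. Therefore $\|\operatorname{grad}\loss\|^2\le16|V|R\,\Gamma(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $\Delta_t=\loss_t-\loss_{t+1}$, so that $\Gamma(\theta_t)\le\Delta_t\le\log R$. Replace $\theta_t$ by $\theta_{t+1}$ one node at a time, in reverse topological order. Using $P_t\le Rq_t$, Pinsker's inequality and Cauchy--Schwarz, we get
\[
\|P_{t+1}-P_t\|_1\le\sum_{v,s}P_t(s_v=s)\,\|\theta_{t+1}(\cdot|s)-\theta_t(\cdot|s)\|_1\le R\sqrt{2|V|\Delta_t}.
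\]
Consider the steps with $2^{-j-1}<\Delta_t\le2^{-j}$. Their losses $\loss_t$ are more than $2^{-j-1}$ apart. By \eqref{eq:gain}, these losses lie within $C2^{-j/(2\vartheta)}$ of $\cC$. So there are at most $C(1+2^{j(1-1/(2\vartheta))})$ such steps, and
\[
\sum_{t\ge1}\sqrt{\Delta_t}\le C\sum_{j\ge-C}\Big(2^{-j/2}+2^{-j(1-\vartheta)/(2\vartheta)}\Big)\le C.
\]
Choose $\varepsilon_0\le1$ below half of every positive element of $\cC$. Once $\loss_t\le\varepsilon_0$ we have $\loss_t-\loss_{t+1}\ge c\loss_t^{2\vartheta}$. By convexity, $\loss_{t+1}^{1-2\vartheta}-\loss_t^{1-2\vartheta}\ge(2\vartheta-1)c$ while the losses are positive. This gives the rate with $1+\kappa=1/(2\vartheta-1)$.
\end{proof}

For the finite-sample theorem, give $\mathbb R^{\X^*}$ the inner product $\ip{u,u'}=\sum_xu(x)u'(x)/p^*(x)$. Let $\Theta^*$ be the compact set of parameters for which $p_\theta$ is supported in $\X^*$, and put $e(\theta)=p_\theta-p^*$. A \emph{tangent vector} at $\theta\in\Theta^*$ is a directional derivative $Dp_\theta[h]$, where the rows of $h$ sum to zero and $h$ vanishes wherever $\theta$ does. A tangent vector is supported in $\X^*$ and sums to zero.

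\begin{lemma}\label{lem:tangent}
For every $\epsilon>0$ there is $\epsilon'>0$ such that each $\theta\in\Theta^*$ with $0<\|e(\theta)\|\le\epsilon'$ has a tangent vector $w$ with $\|w-e(\theta)\|\le\epsilon\|e(\theta)\|$.
\end{lemma}

\begin{proof}
Let $B$ be the set of $\theta\in\Theta^*$ with $e(\theta)\ne0$ that have no such tangent vector. It is semialgebraic by the Tarski--Seidenberg theorem. If the lemma fails, the closure of $B$ contains a zero of $e$. The curve selection lemma \cite{BCR} then gives an analytic curve $\theta(u)$ with $e(\theta(0))=0$ and $\theta(u)\in B$ for small $u>0$. Write $e(\theta(u))=u^jb+O(u^{j+1})$ with $b\ne0$ and $j\ge1$. For small $u>0$, each entry of $\theta(u)$ is either positive or identically zero. So $h=u\theta'(u)/j$ gives a tangent vector, and $Dp_{\theta(u)}[h]=u^jb+O(u^{j+1})$. This contradicts $\theta(u)\in B$ for small $u$.
\end{proof}

\section{Proofs for Sections~\ref{sec:results} and~\ref{sec:overview}}

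\subsection{Proofs for global convergence from every initialization}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Suppose that no test has positive margin. We show, for $k=K,K-1,\dots,0$, that $r=p^*/p$ depends only on $x_{W_k}$ on $\X^*$. This is trivial for $k=K$. For $k=0$ it says that $r$ is constant, so $p=p^*$.

Assume the claim for some $k\ge1$. Both $p$ and $p^*$ have support $\X^*$. Summing $p^*=rp$ over the remaining coordinates shows that $r$ agrees on $\X^*$ with
\[
f(x_{W_k})=p^*(x_{W_k})/p(x_{W_k}).
\]
Set $f=0$ where these marginals vanish. For tests with this $f$, the last term of \eqref{eq:margin} is zero. Multiply their margins by $\theta^*(a|s)$ and sum over the live entries of the table of $O_k$. Since $P$ uses only live rows and $\E_Pr=1$,
\begin{equation}\label{eq:peel}
\sum_{v\in O_k}\Big(\E_P\Big[\sum_a\theta^*(a|s_v)f(x^{v\leftarrow a})\Big]-1\Big)\le0.
\end{equation}
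By \eqref{eq:order}, the observed parents of each $O_j$ lie in $W_{j-1}$. Hence
\begin{equation}\label{eq:factor}
p^*(x_{W_k})=p^*(x_{W_{k-1}})\prod_{v\in O_k}\theta^*(x_v|s_v),
\end{equation}
and the distributions $\theta^*(\cdot|s_v)$ here are determined by $x_{W_{k-1}}$. Fix $v\in O_k$ and write $u=x_{W_k\setminus\{v\}}$. Then $\theta^*(a|s_v)=p^*(a|u)$, and the term of $v$ in \eqref{eq:peel} is
\[
\sum_up(u)\sum_ap^*(a|u)\,\frac{p^*(u)\,p^*(a|u)}{p(u)\,p(a|u)}-1=\sum_up^*(u)\,\chi^2\big(p^*(\cdot|u)\,\|\,p(\cdot|u)\big),
\]
where the sums run over the common support. These terms are nonnegative, so they all vanish. Thus $f$ is unchanged when one coordinate in $O_k$ is changed within the support. By \eqref{eq:factor}, the support of $x_{O_k}$ given $x_{W_{k-1}}$ is a product set. Therefore $f$ depends only on $x_{W_{k-1}}$ on the support.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
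By Lemma~\ref{lem:reg}, the expectations defining $g_t(a,s)$ involve only $x\in\X^*$. Replacing $r_t$ by $f$ therefore changes $g_t(a,s)$ by at most $|V|\max_{\X^*}|r_t-f|$. Let $v\in O_k$. By \eqref{eq:order}, neither the parents of $v$ nor the other nodes of $W_k$ descend from $v$, so forcing $v$ does not change their joint law. Hence
\[
\E_{P_t^{v\leftarrow a}}[\one\{s_v=s\}f(x)]=\E_{P_t}[\one\{s_v=s\}f(x^{v\leftarrow a})].
\]
Also $N_t(s)=\sum_{v\in O_k}\E_{P_t}[\one\{s_v=s\}r_t]$. It follows that $g_t(a,s)-N_t(s)\ge\Phi(P_t,\hat p)\ge\eta$. Since $0<N_t(s)\le|V|$, the multiplier is at least $1+\eta/|V|$. A positive margin at the limit would, by continuity, make a positive entry grow geometrically forever, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (ii).

\textbf{(ii) implies (i).} Start with all rows uniform. Then $q_0$ is the product of $p^*$ and the uniform law on $\Z$. So the hidden tables of $\theta_1$ are uniform, and its observed tables ignore hidden parents. This gives $q_1=q_0$, and hence $\theta_t=\theta_1$ for all $t\ge1$. By (ii), $p_{\theta_1}=p^*$.

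\textbf{(i) implies (iii).} Lemmas~\ref{lem:reg} and~\ref{lem:gain} verify the hypotheses of Lemma~\ref{lem:length}, with constants independent of $\theta_0$. Take $\varepsilon_0$ from that lemma. The supremum of the margins over all tests is continuous in $P$. By Lemma~\ref{lem:peel} and compactness, it exceeds some $2\eta>0$ on $\{P\in\cP:\KL(p^*\|p)\ge\varepsilon_0\}$. Choose $\zeta>0$ so that moving $P$ by at most $\zeta$ in $\ell_1$ changes every margin by at most $\eta$.

Let $t_0=1+\lceil\log(1/\tmin)\rceil$. Suppose that $t\ge t_0$ and $\loss_t\ge\varepsilon_0$, and choose a test with margin at least $2\eta$ at $P_t$. If the trajectory has length at most $\zeta$ on $[t,At]$, the margin stays at least $\eta$ throughout. Lemmas~\ref{lem:reg} and~\ref{lem:growth} then give
\[
1\ge\theta_{At}(a|s)\ge(1+\eta/|V|)^{(A-1)t}\,R^{-2t}\,e^{-|V|t}/|V|.
\]
This is false for a large integer $A$ that depends only on $\eta$, $R$ and $|V|$. So every window $[A^jt_0,A^{j+1}t_0]$ that starts with loss at least $\varepsilon_0$ has length greater than $\zeta$. By Lemma~\ref{lem:length}, there is $J$, independent of $\theta_0$, with $\loss_T<\varepsilon_0$ for $T=A^Jt_0$. The same lemma gives $\loss_t\le C(t/2)^{-1-\kappa}$ for $t\ge2T$.
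\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:partial}]
The proofs of Lemmas~\ref{lem:reg} and~\ref{lem:growth} use $\theta^*$ only through its zeros. For positive $p^*$ they therefore hold with every entry live. By Lemmas~\ref{lem:gain}, \ref{lem:length} and~\ref{lem:growth}, $P_t$ converges to a law at which no test has positive margin. The factorization \eqref{eq:factor} holds for the indices $K,\dots,k+1$. The induction in Lemma~\ref{lem:peel} then shows that the limiting ratio $r$ depends only on $x_{W_k}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\hat p$ be the empirical distribution and $\xi=\hat p-p^*$. With probability tending to one, $\hat p$ has support $\X^*$, satisfies $\hat p\ge p^*/2$, and lies in any prescribed neighborhood of $p^*$.

\textbf{All limits are close to $p^*$.} Apply Lemmas~\ref{lem:reg}--\ref{lem:length} to $\hat p$. They show that $P_t$ converges to some $P\in\cP$, with marginal $p_\infty$. By Lemma~\ref{lem:growth} and the Lipschitz property, all tests have $\Phi(P,p^*)\le C\|\xi\|$. The set $\cP$ does not depend on $\hat p$. So Lemma~\ref{lem:peel} and compactness show that $e:=p_\infty-p^*$ tends to $0$ as $\xi\to0$, uniformly over initializations.

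\textbf{Stationarity.} Assume $e\ne0$, and let $\theta\in\Theta^*$ be an accumulation point of $\theta_t$. Since $\Gamma(\theta_t)\to0$, the counts at $\theta$ satisfy $N(a,s)=\theta(a|s)N(s)$. For a tangent vector $w=Dp_\theta[h]$, this gives
\[
\sum_x\frac{w(x)\hat p(x)}{p_\infty(x)}=\sum_{\theta(a|s)>0}h(a,s)\frac{N(a,s)}{\theta(a|s)}=0.
\]
As $w$ sums to zero, $\sum_xw(\xi-e)/p_\infty=0$.

Put $D=|\X^*|$ and $\epsilon=1/(6\sqrt D)$. For small $\xi$ we have $|p^*/p_\infty-1|\le\epsilon$, and Lemma~\ref{lem:tangent} provides $w$ with $\|w-e\|\le\epsilon\|e\|$. Hence $|\ip{e,\xi-e}|\le3\epsilon\|e\|(\|\xi\|+\|e\|)$, which implies
\begin{equation}\label{eq:stat}
\|e\|\le2\big|\ip{\xi,e/\|e\|}\big|+\|\xi\|/\sqrt D.
\end{equation}

\textbf{A net of directions.} In orthonormal coordinates, the unit vectors of the form $\lambda e(\theta)$ are given by $D$ polynomials of degree at most $|V|+1$ in the $M+1$ variables $(\lambda,\theta)$. Compare each coordinate with each threshold $j/D$, for integers $|j|\le D$. A family of $F$ polynomials of degree at most $b$ in $k$ variables has at most $(CFb)^k$ sign patterns, with $C$ absolute \cite{Warren,PR}. Unit vectors with the same pattern are within $1/\sqrt D$ of each other. So these vectors have a deterministic $(1/\sqrt D)$-net $\mathcal N$ with $\log|\mathcal N|\le CM\log(|V||\X|)$. By \eqref{eq:stat},
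\[
\|e\|\le\Psi(\xi):=2\max_{u\in\mathcal N}|\ip{\xi,u}|+3\|\xi\|/\sqrt D.
\]
The vector $\sqrt m\,\xi$ converges in law to a centered Gaussian $G$ with covariance at most the identity. The function $\Psi$ is homogeneous and $5$-Lipschitz, and $\E\Psi(G)\le2\sqrt{2\log(2|\mathcal N|)}+3$. Gaussian concentration therefore gives $m\|e\|^2\le C(M\log(|V||\X|)+\log(2/\delta))$ with probability at least $1-\delta$, for all large $m$. Finally $\KL(p^*\|p_\infty)\le\sum_xe^2/p_\infty\le2\|e\|^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:wide}}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Here $V$ and $M$ refer to the base network, and all constants are independent of $n$. Call a component \emph{$(x,\delta)$-pure} if every row of every observed node $v$ gives probability at least $1-\delta$ to $x_v$. Such a component has $p_{\theta^i}(x)\ge1-|V|\delta$. An initial component is $(x,\delta)$-pure with probability at least $\delta^M$. Let $\mathcal E(\delta)$ be the event that, for every $x$, at least $n\delta^M/2$ initial components are $(x,\delta)$-pure. By the Chernoff bound,
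\begin{equation}\label{eq:chernoff}
\Pr[\mathcal E(\delta)]\ge1-|\X|e^{-n\delta^M/8}.
\end{equation}
Assume $\mathcal E(1/(2|V|))$. Then $p_0\ge c$, so $\loss_t\le\loss_0\le C$. Each term $p^*(x)\log(1/p_t(x))$ is at most $\loss_t$ plus the entropy of $p^*$. Hence there is $R$ with $p_t\ge1/R$ and $1/R\le r_t\le R$ for all $t\ge0$.

\textbf{The dynamics of one component.} Let $D_i=\sum_xp_{\theta^i}(x)r(x)$ and
\[
N^i(a,s)=\sum_v\E_{P_{\theta^i}}[\one\{y_v=a,s_v=s\}\,r(x)].
\]
EM sets $\pi_i^+=\pi_iD_i$ and $\theta^{i,+}(a|s)=N^i(a,s)/N^i(s)$. We have $D_i\ge1/R$, and the entries of $\theta^i$ obey \eqref{eq:mult} for all $t\ge0$, by the same argument. Jensen's inequality under the law $rP_{\theta^i}/D_i$ gives the Baum--Eagon inequality \cite{BE}:
\[
\log\frac{\sum_xp_{\theta^{i,+}}(x)r(x)}{D_i}\ge\frac1{D_i}\sum_sN^i(s)\,\KL\big(\theta^{i,+}(\cdot|s)\|\theta^i(\cdot|s)\big)\ge0.
\]
Consequently,
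\begin{equation}\label{eq:fitness}
D_{i,t+1}\ge D_{i,t}-\max_x|r_{t+1}-r_t|\ge D_{i,t}-R^2\|P_{t+1}-P_t\|_1.
\end{equation}

\textbf{A length bound uniform in $n$.} The gain is $\Gamma=\sum_i\pi_i\,G(\theta^i,r)$, where
\[
G(\theta^i,r)=D_i\log D_i+\sum_sN^i(s)\,\KL\big(\theta^{i,+}(\cdot|s)\|\theta^i(\cdot|s)\big).
\]
By Carath\'eodory's theorem, $(p,\Gamma)$ is a convex combination of at most $|\X|+2$ of the points $(p_{\theta^i},G(\theta^i,r))$. The resulting smaller mixture has the same $p$. It therefore has the same $r$, the same loss and the same gain. Lemma~\ref{lem:gain}, applied to the $(|\X|+2)$-fold mixture, thus yields \eqref{eq:gain} for all $n$ with common constants. So Lemma~\ref{lem:length} applies with $C,\kappa,\varepsilon_0$ independent of $n$.

\textbf{Escape.} Put $\delta_t=\varepsilon_0R^{-2t}/(4|V|)$. Suppose that $t\ge1$, $\loss_t\ge\varepsilon_0$ and $\mathcal E(\delta_t)$ holds. Since $\loss_t=\E_{p^*}\log r_t$, some $x$ has $r_t(x)\ge1+\varepsilon_0$. By \eqref{eq:mult}, the initially $(x,\delta_t)$-pure components are $(x,\varepsilon_0/(4|V|))$-pure at time $t$. Each of them has
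\[
D_{i,t}\ge(1+\varepsilon_0)(1-\varepsilon_0/4)\ge1+\varepsilon_0/2,
\]
and their total weight is at least $R^{-t}\delta_t^M/2\ge e^{-Ct}$.

If the trajectory has length at most $\zeta:=\varepsilon_0/(4R^2)$ on $[t,At]$, then \eqref{eq:fitness} keeps these $D_i$ at least $1+\varepsilon_0/4$. The total weight of these components at time $At$ is then at least $(1+\varepsilon_0/4)^{(A-1)t}e^{-Ct}$. This exceeds $1$ for a large integer constant $A$. So the window has length greater than $\zeta$.

Choose $J$ so that $J\zeta$ exceeds the length bound. On the events $\mathcal E(\delta_{A^j})$ for $0\le j<J$, we must have $\loss_{A^J}<\varepsilon_0$, and Lemma~\ref{lem:length} gives the rate. We have used $J+1$ events, all with parameters independent of $n$. The probability bound follows from \eqref{eq:chernoff}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
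Take a chain $y_0\to\dots\to y_k$ of signs in which only the two ends are observed. Let $y_0$ be uniform, and let the products $y_{j-1}y_j$ be independent with mean $b$. Initially $b=1/2$. We have
\[
\E[y_{j-1}y_j\mid y_0y_k=\pm1]=\frac{b\pm b^{k-1}}{1\pm b^k}.
\]
The law $q$ is invariant under flipping all signs. So EM preserves this family and replaces $b$ by the average of these two values:
\[
b^+=\frac{b-b^{2k-1}}{1-b^{2k}}=b-b^{2k-1}\frac{1-b^2}{1-b^{2k}}.
\]
Thus $b_t\downarrow0$ and $b_{t+1}^{2-2k}-b_t^{2-2k}\to2k-2$. It follows that $\loss_t=-\frac12\log(1-b_t^{2k})=\Theta(t^{-k/(k-1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The hidden bits are $h_1,h_2,h_3$ and $u_j,z_j$ for $j\le d$. The observed bits are $x_1,\dots,x_d$. No tables are shared. Under $\theta_0$, the roots $h_i$ and $u_j$ are uniform, and
\[
z_j=(h_1\oplus h_2)u_j\oplus\text{noise},\qquad x_j=z_j\oplus h_3u_j\oplus\text{noise},
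\]
with independent Bernoulli$(1/4)$ noises. Let $\sigma=h_1\oplus h_2\oplus h_3$, which is not a node. Given $\sigma=1$, the vector $x$ has the uniform law $p^*$. Given $\sigma=0$, it has law $p^\circ=\mathrm{Bernoulli}(3/8)^{\otimes d}$. So $p_0=(p^*+p^\circ)/2$ and $\loss_0\le\log2$. For $B=\{p^\circ\le p^*\}$,
\[
p^*(B^c)+p^\circ(B)\le\sum_x\sqrt{p^*(x)p^\circ(x)}=\Big(\frac{\sqrt3+\sqrt5}{4}\Big)^d=:\delta.
\]
Put $\rho=\delta^{1/6}$, which is exponentially small in $d$. Consider any $\theta$ with $\|\theta-\theta_0\|_\infty\le\rho$. For large $d$, we have $1/2\le P_\theta/P_0\le2$ pointwise.

\textbf{The loss is flat.} Since the $h_i$ are independent, $P_\theta(\sigma=1)\le1/2+4\rho^3$. Also $P_\theta(B,\sigma=0)\le\delta$. Let $H_2$ be the binary entropy. The data processing inequality for the event $B$ gives, for large $d$,
\begin{equation}\label{eq:flat}
\loss(\theta)\ge(1-\delta)\log\frac1{1/2+4\rho^3+\delta}-H_2(\delta)\ge\log2-9\rho^3.
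\end{equation}

\textbf{Every row is used.} Under $P_0$, each row is used with probability at least $1/16$ given $\sigma=1$. Since $r_0\ge1$ on $B$, we get $N_0(s)\ge(1/16-\delta)/2\ge1/40$. At $\theta$ we have $q\ge q_0/4$, and hence $N(s)\ge1/160$. Pinsker's inequality yields
\begin{equation}\label{eq:slow}
\|\theta^+-\theta\|_\infty^2\le80\,\Gamma(\theta).
\end{equation}

\textbf{The exit time.} Let $T$ be the first time at which $\|\theta_T-\theta_0\|_\infty\ge\rho$, and suppose that it is finite. Let $\theta'=\theta_{T-1}+\lambda(\theta_T-\theta_{T-1})$, with $0<\lambda\le1$, be at distance exactly $\rho$ from $\theta_0$. Fact~\ref{fact}, concavity of the logarithm and \eqref{eq:slow} give
\[
\loss_{T-1}-\loss(\theta')\ge\lambda\Gamma(\theta_{T-1})\ge\|\theta'-\theta_{T-1}\|_\infty^2/80.
\]
Apply \eqref{eq:slow} to the earlier steps and use Cauchy--Schwarz. With \eqref{eq:flat} this gives
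\[
\rho^2\le80T\big(\loss_0-\loss(\theta')\big)\le720\,T\rho^3.
\]
Thus $T\ge1/(720\rho)$. Before time $T$, \eqref{eq:flat} gives $\loss_t\ge1/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bw}}

For positive $\theta$, $\log(1/p_\theta(x))$ is at most linear in the length of $x$. The entropy of $p^*$ is at most $\Lambda$ times the logarithm of the alphabet size. So the loss is finite, and the first inequality of Fact~\ref{fact} holds with the same proof. We may assume $\cI<\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Draw $(u,v)$ from $\Pi$. Write $c=c(u)$ and $v=aw$, where $a$ is the next symbol. Let $p_\theta(u)$ be the model's probability of the prefix $u$. Let $\varphi_{ua}\in\mathbb R^n$ be the model's posterior law of the hidden state after $ua$. Let $\beta_{c,a,w}(z)$ be its probability of then emitting $w$ from state $z$, with $\beta=1$ if $w$ is empty. The contexts come from an automaton, so $\beta$ depends on $u$ only through $c$. We have
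\[
p_\theta(uaw)=p_\theta(u)\,p_\theta(a|u)\,\varphi_{ua}^\top\beta_{c,a,w}.
\]
Put $\bar\varphi_{c,a}=\E_\Pi[\varphi_{ua}\mid c,a]$ and $\theta^\sharp(a,z'|c,z)=\Pi(a|c)\,\bar\varphi_{c,a}(z')$. For contexts that never occur, choose $\theta^\sharp$ arbitrarily. The forward--backward formula for the expected counts gives
\[
\frac1\Lambda\sum_e\theta^\sharp_e\frac{N_e}{\theta_e}=\E_\Pi\left[\frac{\Pi(a|c)}{p_\theta(a|u)}\cdot\frac1F\right],\qquad F:=\frac{\varphi_{ua}^\top\beta_{c,a,w}}{\bar\varphi_{c,a}^\top\beta_{c,a,w}}.
\]
Since $\Pi(a|u)=p^*(a|u)$, the chain rule for relative entropy gives
\[
\E_\Pi\log\frac{\Pi(a|c)}{p_\theta(a|u)}=\frac{\loss(\theta)}\Lambda-I(u;a\mid c).
\]
Let $\Pi'$ be the law under which $u$ and $w$ are independent given $(c,a)$, with the same conditional marginals as under $\Pi$. The numerator of $F$ is linear in $\varphi_{ua}$, so $\E_{\Pi'}F=1$. By Jensen's inequality,
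\[
\E_\Pi\log F\le\KL(\Pi\|\Pi')+\log\E_{\Pi'}F=I(u;w\mid c,a).
\]
The two mutual informations add up to $\cI$. One more application of Jensen's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bw}]
Let $\tilde N(s)=\sum_{e\in s}(N_e+\alpha)$. Then $\theta_e^+=(N_e+\alpha)/\tilde N(s)$ and $\sum_s\tilde N(s)=(1+\varepsilon)\Lambda$. For $t\ge1$, every entry of $\theta_t$ is therefore at least $\omega:=\varepsilon/(2M)$. Define the penalized loss
\[
\mathcal F_t=\frac1\Lambda\Big(\loss_t+\alpha\sum_e\log\frac1{\theta_{t,e}}\Big),\qquad\text{so that}\qquad 0\le\mathcal F_t-\frac{\loss_t}\Lambda\le\varepsilon\log\frac1\omega.
\]
Fix $t\ge1$ and write $k_s=\KL(\theta_{t+1}(\cdot|s)\|\theta_t(\cdot|s))$. Fact~\ref{fact} gives
\[
\Delta:=\mathcal F_t-\mathcal F_{t+1}\ge\frac1\Lambda\sum_s\tilde N(s)k_s.
\]
For an entry $e$ of row $s$, we have $\sqrt{\theta_{t+1,e}}\le\sqrt{\theta_{t,e}}+\sqrt{k_s}$. Hence $N_e/\theta_{t,e}\le\tilde N(s)(1+\sqrt{k_s/\omega})^2$. Lemma~\ref{lem:reset} and Minkowski's inequality now yield
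\[
\exp\Big(\frac{\loss_t}\Lambda-\cI\Big)\le\frac1\Lambda\sum_s\tilde N(s)\big(1+\sqrt{k_s/\omega}\big)^2\le\big(\sqrt{1+\varepsilon}+\sqrt{\Delta/\omega}\big)^2.
\]
Taking logarithms gives $\loss_t/\Lambda-\cI-\varepsilon\le2\sqrt{\Delta/\omega}$.

The sequence $E_t=\mathcal F_t-\cI-\varepsilon(1+\log(1/\omega))$ is nonincreasing. The last inequality shows that $E_t-E_{t+1}\ge\omega E_t^2/4$ whenever $E_t>0$. Thus $1/E_{t+1}-1/E_t\ge\omega/4$ as long as $E_{t+1}>0$, and $E_t\le4/(\omega(t-1))$ for $t\ge2$. The theorem follows because $\loss_t/\Lambda\le\mathcal F_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hmm}]
Let $\nu_u$ be the law of the next true hidden state given the prefix $u$. The law of $v$ given $u$ is the image of $\nu_u$ under a fixed Markov kernel. By convexity and data processing, $\cI$ is at most the supremum of $\KL(\nu_u\|\nu_{u'})$ over possible prefixes with the same context. This divergence is at most the Hilbert distance
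\[
\max_{i,j}\log\frac{\nu_u(i)\nu_{u'}(j)}{\nu_u(j)\nu_{u'}(i)}.
\]
Reading a symbol multiplies $\nu$ by a nonnegative diagonal matrix, which does not increase this distance, and then by the transition matrix. The image of the transition matrix has diameter at most $b=4\log(1/\gamma)$. By Birkhoff's theorem \cite{Birkhoff}, that matrix contracts the distance by the factor $\tanh(b/4)\le1-\gamma^2$. Distinct prefixes with the same context share their last $k$ symbols. The distance is at most $b$ after the first of these symbols, and at most $b(1-\gamma^2)^{k-1}$ after the last.
\end{proof}

\end{document}
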